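# A SHORT PROOF OF THE SCHÖBERL–ZULEHNER EIGENVALUE BOUNDS FOR SYMMETRIC INDEFINITE PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric saddle point matrices with a zero (2,2) block, a (2,1) block of full row rank, and a positive semi-definite (1,1) block which is definite on the kernel of the (2,1) block. Schöberl and Zulehner bounded the spectrum obtained with a symmetric indefinite preconditioner that approximates the (1,1) block from above and the inexact Schur complement from below. We give a short, self-contained proof of their theorem under the same assumptions. A single scalar identity shows that the eigenvalues are real and positive and yields both bounds. The assumption on the kernel enters through one application of the Cauchy–Schwarz inequality. The argument also gives the best possible lower bound in terms of the two constants of the theorem.

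**Key words.** saddle point problems, indefinite preconditioners, eigenvalue bounds, conjugate gradient methods

**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction.

This note is concerned with a saddle point matrix and a preconditioner of the form

$$
\mathcal K=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix},\qquad
\hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\ B&B\hat A^{-1}B^T-\hat S\end{pmatrix}. \tag{1.1}
$$

All blocks are real. The $n$-by-$n$ matrix $A$ is symmetric and positive semi-definite, the $m$-by-$n$ matrix $B$ has rank $m$, and $\hat A$ and $\hat S$ are symmetric and positive definite. The Schur complement of $\hat A$ in $\hat{\mathcal K}$ is $-\hat S$, so $\hat{\mathcal K}$ is invertible.

For positive definite $A$, such preconditioners were analyzed by Bank, Welfert and Yserentant [1] and by Zulehner [8], see also Notay [4]. In PDE-constrained optimization, however, a useful lower bound for $A$ is often available only on $\ker B$. The main theorem of Schöberl and Zulehner [6, Theorem 2.2] shows that this suffices to bound the spectrum of $\hat{\mathcal K}^{-1}\mathcal K$, provided that $\hat A$ and $\hat S$ are suitably scaled. The closest later work known to us is that of Tani and Simoncini [7], who derived refined spectral estimates for indefinite preconditioning in a non-standard scalar product.

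The proof in [6] takes the reality and positivity of the eigenvalues, as well as the upper bound, from [8, Theorem 5.2] by regularization and passage to the limit. For the lower bound, an eigenvector is split into three components, and three coupled inequalities are derived for their norms. These are resolved with the help of an inverse-nonnegative 3-by-3 matrix and a nonnegative left eigenvector of an auxiliary problem.

Here all of this, including the part taken from [8], is replaced by one identity. We eliminate the multiplier $p$ from the equations for an eigenvector $(x,p)$ and test what remains with $\hat A^{-1}(\hat A-A)x$. This writes any eigenvalue for which the bounds are not trivial as a combination of explicit fractions with nonnegative weights. Only the sum of the weights has to be estimated.

The tools have a history. Using the difference of $A$ and $\hat A$ as a scalar product goes back to Bramble and Pasciak [2] and is central to [6, 8]. Reducing a block eigenvalue problem to scalar quadratic inequalities by elimination and testing is standard, see, e.g., Rusten and Winther [5]. Greif, Liesen and Ramme [3] recently used this technique, and a comparison of imaginary parts, for block triangular preconditioners. The contribution of this note is the identity (2.7) combined with the estimate (2.8). We have not been able to compare these with the full texts of [4, 7], and we claim no priority for the improved constant that comes with the proof.

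Section 2 contains the theorem, its proof, and an example showing sharpness. The consequence for the conjugate gradient method is recorded in Section 3, and Section 4 closes with two remarks.

For symmetric matrices we write $M\le N$ if $N-M$ is positive semi-definite and $M<N$ if it is positive definite. The conjugate transpose of a vector $v$ is $v^*$, and $\|v\|^2=v^*v$. An inequality between real symmetric forms on a real subspace extends to the complex span of that subspace, by adding the inequalities for the real and imaginary parts.

## 2. Eigenvalue bounds for the preconditioned matrix.

As in [6], the quality of $\hat A$ and $\hat S$ is described by constants $0<\alpha\le1\le\beta$. Put

$$
\varphi_\omega(t)=t^2-(1+\omega)\beta\,t+\omega\beta .
$$

Let $\lambda_-$ be the smaller root of $\varphi_\alpha$ and $\lambda_+$ the larger root of $\varphi_1$:

$$
\lambda_-=\frac12\Big[(1+\alpha)\beta-\sqrt{(1+\alpha)^2\beta^2-4\alpha\beta}\Big],\qquad
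\lambda_+=\beta+\sqrt{\beta^2-\beta}.
$$

Since $\varphi_\alpha(0)>0$ and $\varphi_\alpha(1)=1-\beta\le0$, we have $0<\lambda_-\le1\le\beta\le\lambda_+$.

**Theorem 2.1.** *Let $A\ge0$, $\operatorname{rank}B=m$, $\hat A>0$, $\hat S>0$ and $0<\alpha\le1\le\beta$. Suppose that*

$$
A\le\hat A,\qquad w^TAw\ge\alpha\,w^T\hat Aw\quad\text{for all }w\in\ker B, \tag{2.1}
$$

*and*

$$
\hat S\le B\hat A^{-1}B^T\le\beta\,\hat S. \tag{2.2}
$$

*Then every eigenvalue $\lambda$ of $\hat{\mathcal K}^{-1}\mathcal K$ is real and satisfies*

$$
\lambda_-\le\lambda\le\lambda_+=\beta+\sqrt{\beta^2-\beta}. \tag{2.3}
$$

*Moreover,*

$$
\lambda_-\ge\frac12\Big[2+\alpha-1/\beta-\sqrt{(2+\alpha-1/\beta)^2-4\alpha}\Big]
\ge\alpha\left[\frac{2}{\sqrt{1-1/\beta}+\sqrt{5-1/\beta}}\right]^2>0. \tag{2.4}
$$

The upper bound in (2.3) and the two lower bounds in (2.4) are those of [6, Theorem 2.2].

*Proof.* Choose real invertible matrices $T$ and $U$ such that $T^T\hat AT=I$, $U^TB\hat A^{-1}B^TU=I$, and $U^T\hat SU$ is diagonal. Applying the congruence with $\operatorname{diag}(T,U)$ to both matrices in (1.1) preserves their form, the assumptions, and the spectrum of $\hat{\mathcal K}^{-1}\mathcal K$. So we may assume that

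$$
\hat A=I,\qquad BB^T=I,\qquad \hat S=\operatorname{diag}(s_1,\dots,s_m),\quad 1/\beta\le s_j\le1 .
$$

In terms of $E=I-A$, the assumptions on $A$ read

$$
0\le E\le I,\qquad w^*Ew\le(1-\alpha)\|w\|^2\quad\text{if }Bw=0. \tag{2.5}
$$

*The identity.* Eigenvalues in $[1,\beta]$ satisfy (2.3) trivially. Let $\lambda\in\mathbb C\setminus[1,\beta]$ be an eigenvalue with eigenvector $(x,p)$:

$$
Ax+B^Tp=\lambda\,(x+B^Tp),\qquad (1-\lambda)Bx=\lambda\,(I-\hat S)p .
$$

Put $y=Ex$. Rearranging the first equation, and then applying $B$ and using the second, we get

$$
y=(1-\lambda)(x+B^Tp),\qquad By=(I-\lambda\hat S)p. \tag{2.6}
$$

Both $1-\lambda$ and $I-\lambda\hat S$ are invertible, so $y=0$ would force $p=0$ and $x=0$. Hence $Ex\ne0$, and since $E\ge0$ we can scale the eigenvector so that $y^*x=x^*Ex=1$. Multiply the first equation in (2.6) by $y^*$ and insert $p$ from the second:

$$
\|y\|^2=(1-\lambda)\Big[1+(By)^*(I-\lambda\hat S)^{-1}By\Big].
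$$

With $s_0=1$, $c_0=1-\|y\|^2$, and $c_j=|(By)_j|^2$ for $j\ge1$, this is

$$
\lambda=\sum_{j=0}^m c_j\,\frac{1-\lambda}{1-\lambda s_j}. \tag{2.7}
$$

*The weights.* We claim that

$$
c_j\ge0\quad\text{for all }j,\qquad \alpha\le\sum_{j=0}^m c_j\le1. \tag{2.8}
$$

Indeed, $c_0=x^*(E-E^2)x\ge0$ by (2.5). Let $w=y-B^TBy$ be the orthogonal projection of $y$ onto $\ker B$. Then $\sum_j c_j=1-\|y\|^2+\|By\|^2=1-\|w\|^2$. The Cauchy–Schwarz inequality for the semi-definite form $E$ and (2.5) give

$$
\|w\|^4=|w^*Ex|^2\le(w^*Ew)(x^*Ex)\le(1-\alpha)\|w\|^2 .
$$

Thus $\|w\|^2\le1-\alpha$, which proves (2.8).

*The bounds.* The imaginary part of (2.7) is

$$
\operatorname{Im}\lambda=-\operatorname{Im}\lambda\;\sum_{j=0}^m\frac{c_j(1-s_j)}{|1-\lambda s_j|^2}.
$$

The sum is nonnegative, so $\lambda$ is real. Therefore $\lambda<1$ or $\lambda>\beta$.

If $\lambda<1$, all fractions in (2.7) are positive, so $\lambda>0$ by (2.8). Then $0<1-\lambda s_j\le1-\lambda/\beta$, and (2.7), (2.8) yield

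$$
\lambda\ge\alpha\,\frac{1-\lambda}{1-\lambda/\beta}.
$$

This says that $\varphi_\alpha(\lambda)\le0$, so $\lambda\ge\lambda_-$.

If $\lambda>\beta$, then $\lambda s_j-1\ge\lambda/\beta-1>0$, and (2.7), (2.8) yield

$$
\lambda\le\frac{\lambda-1}{\lambda/\beta-1}.
$$

This says that $\varphi_1(\lambda)\le0$, so $\lambda\le\lambda_+$. We have proved (2.3).

*Comparison of the constants.* Put $\gamma=1-1/\beta$. The second expression in (2.4) is the smaller root $\mu_-$ of

$$
\psi(t)=(t-1)(t-\alpha)-\gamma t=\varphi_\alpha(t)/\beta-\gamma\,t(1-t).
$$

As $\psi(\lambda_-)=-\gamma\lambda_-(1-\lambda_-)\le0$, we have $\lambda_-\ge\mu_-$. As $\psi(1)\le0$, the larger root satisfies $\mu_+\ge1$, and therefore

$$
(\mu_+-1)^2\le(\mu_+-1)(\mu_+-\alpha)=\gamma\mu_+ .
$$

Hence $\mu_+-1\le\sqrt{\gamma\mu_+}$, that is, $\sqrt{\mu_+}\le(\sqrt\gamma+\sqrt{\gamma+4})/2$. Since $\mu_-=\alpha/\mu_+$, (2.4) follows. □

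If $\beta>1$, then $\gamma>0$ and $\lambda_-<1$, so the first inequality in (2.4) is strict. No further improvement is possible:

**Proposition 2.2.** *For all $0<\alpha\le1\le\beta$, each bound in (2.3) is attained by matrices with $n=2$ and $m=1$ that satisfy the assumptions of Theorem 2.1.*

*Proof.* For $\omega\in[\alpha,1]$ let $a=(\sqrt\omega,\sqrt{1-\omega})^T$ and

$$
A=aa^T,\qquad \hat A=I,\qquad B=\begin{pmatrix}0&1\end{pmatrix},\qquad \hat S=1/\beta .
$$

The assumptions hold, because $A$ is an orthogonal projection with $A_{11}=\omega\ge\alpha$, and $BB^T=1$. Using $\det(A-tI)=t(t-1)$, we find

$$
\det(\mathcal K-t\hat{\mathcal K})=-(1-1/\beta)\,t^2(t-1)-(1-t)^2(\omega-t)=(t-1)\,\varphi_\omega(t)/\beta .
$$

So $\lambda_-$ is an eigenvalue for $\omega=\alpha$, and $\lambda_+$ is an eigenvalue for $\omega=1$. □

## 3. Application to the conjugate gradient method.

The justification of the conjugate gradient method in [6, Theorem 2.1] also rests on [8]. It can now be obtained directly.

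**Corollary 3.1.** *In addition to the assumptions of Theorem 2.1, let $A<\hat A$ and $\hat S<B\hat A^{-1}B^T$. Then $\mathcal D=\hat{\mathcal K}-\mathcal K$ defines a scalar product in which $\hat{\mathcal K}^{-1}\mathcal K$ is self-adjoint and positive definite, with condition number*

$$
\kappa\le\frac{\lambda_+}{\lambda_-}<2\beta\Big(1+\frac1\alpha\Big).
$$

*Proof.* We have $\mathcal D=\operatorname{diag}(\hat A-A,\;B\hat A^{-1}B^T-\hat S)>0$, and $\mathcal D\hat{\mathcal K}^{-1}\mathcal K=\mathcal D-\mathcal D\hat{\mathcal K}^{-1}\mathcal D$ is symmetric. This is the asserted self-adjointness. Definiteness and the first estimate follow from (2.3). For the second estimate, note that $\lambda_+<2\beta$, and that $(1+\alpha)\beta\lambda_-=\lambda_-^2+\alpha\beta$ implies $\lambda_->\alpha/(1+\alpha)$. □

For the optimal control problem in [6, Section 4], the limiting values of the constants for exact inner solvers are $\alpha=2/3$ and $\beta=4/3$. For these values $\lambda_+/\lambda_-=(5+\sqrt7)/2\approx3.82$, while the bound of [6] is $\lambda_+/\mu_-=(23+\sqrt{145})/8\approx4.38$.

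## 4. Concluding remarks.

The proof is short because of the vector to which the kernel assumption is applied. Splitting $x$ along $\ker B$, as in [6], produces cross terms with $A$ which must be carried through a system of inequalities. Projecting $y=Ex$ instead leaves only the term $w^*Ex$, and this term equals $\|w\|^2$.

The two assumptions also act separately in (2.7). Condition (2.1) controls the weights $c_j$, and condition (2.2) controls the numbers $s_j$. Neither $A$ nor $\hat A-A$ nor $B\hat A^{-1}B^T-\hat S$ is ever inverted, which is why the semi-definite cases need no limiting argument.
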